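# Recovering Slice Decompositions in Polynomial Time, up to and beyond the Maximal Slice Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A slice decomposition writes a tensor as a sum of terms, each the product of a vector along one mode with an arbitrary array along the others. It underlies latent low-rank tensor models and slice tensor component analysis, but no efficient algorithm was known to recover it once three modes carry components. We prove that a ridge-regularized flip-flop iteration on the unfoldings recovers a generic decomposition with $r$ terms, exactly and in polynomial time, for every order $d\ge3$ and every $r$ below the smallest dimension $n$. This is the whole range in which a nontrivial decomposition can be the unique shortest one. The method needs no incoherence assumption and no knowledge of the ranks. It tolerates adversarial noise, at an inverse polynomial level for smoothed instances with comparable dimensions and $r\le(1-\gamma)n$. For Gaussian decompositions with known ranks, we obtain exact recovery far beyond $r=n$: at order three, up to $3n-(3+o(1))n^{3/4}$ terms.

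## 1 Introduction

Multiway data often vary in several ways at once. In a recording indexed by neurons, time and trials, one source of variability may involve a fixed group of neurons, a second a fixed time course, and a third a fixed pattern across trials. Each source has low rank along its own mode and is unconstrained along the other two. Their sum typically has unfoldings of full rank.

This structure entered machine learning as the *latent*, or *mixture*, low-rank tensor model (Tomioka et al., 2010; Tomioka & Suzuki, 2013). It is also the model of *slice tensor component analysis* (Pellegrino et al., 2024). At order $d$, it reads

$$
T=\sum_{\ell=1}^d\sum_{i=1}^{r_\ell}u_{\ell,i}\otimes_\ell A_{\ell,i}\ \in\mathbb R^{n_1\times\dots\times n_d},\tag{Slice Model}
$$

where the vector $u_{\ell,i}$ sits in mode $\ell$ and the *slice* $A_{\ell,i}$ is an arbitrary tensor on the other modes. The smallest possible number of terms $r=\sum_\ell r_\ell$ is the *slice rank* of $T$ (Tao, 2016). It never exceeds $n=\min_\ell n_\ell$. The parameters of interest are the subspaces $U_\ell=\operatorname{span}_i u_{\ell,i}$.

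Computing the slice rank is NP-hard (Bläser et al., 2021). The same is true of the CP rank, yet generic CP decompositions with at most $n$ terms are found by Jennrich's algorithm. Is there a counterpart for the slice model? The difficulty is that a term which is a rank-one spike in its own unfolding acts as high-rank noise, of arbitrary size, in every other one.

We answer this question positively. Our contributions are the following.

- For all orders, all dimensions and all ranks with $r<n$, a generic decomposition is the unique shortest one, and it can be computed exactly in deterministic polynomial time (Theorem 1).
- The error of the algorithm is linear in the size of an adversarial perturbation (Theorem 2). A smoothed analysis bounds the constant (Theorem 3).
- For Gaussian decompositions with known ranks $r_\ell=n-k$, exact recovery remains efficient as soon as $k\ge(1+\gamma)n^{d/(2d-2)}$ for a fixed $\gamma>0$. This allows $(d-o(1))n$ terms (Theorem 4).

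**Related work.** Tomioka & Suzuki (2013) bound the denoising error of the latent nuclear norm. Li et al. (2020) observe that their bound on the components does not vanish with the noise, and describe exact recovery in this model as an open problem. They prove recovery under an incoherence condition, which is useful for general rearrangements of the entries but cannot hold for ordinary unfoldings (see Section 4). Pellegrino et al. (2024) fit the model by stochastic gradient descent. Karam (2023, Proposition 3.4) proves that the subspaces are unique when every nonzero combination of the slices of one mode has slice rank at least $2r$. With equal dimensions this requires $r\le n/2$, and it gives no algorithm.

The closest algorithms come from invariant theory. If only two known modes carry components, a shortest decomposition along these modes is given by noncommutative rank algorithms (Ivanyos et al., 2018; Franks et al., 2023). In general, the $G$-stable rank of Derksen (2022) approximates the *value* of the slice rank within a constant factor, and Doğan et al. (2026) approximate it efficiently. To our knowledge, no polynomial-time algorithm was known to recover generic decompositions with three or more active modes and growing ranks.

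Our iteration is a regularized form of the flip-flop algorithm (Dutilleul, 1999), also known as tensor scaling. Its geodesic convexity is due to Wiesel (2012). Bounding the norm of a scaled tensor through determinantal invariants is a technique of Bürgisser et al. (2018). Hardt & Moitra (2013) relate scaling to a similar threshold in robust subspace recovery.

**Proofs.** The proofs are in the appendices. The paper is theoretical and reports no experiments.

## 2 Tensors and Invariant Theory

### 2.1 General Notations

The order $d\ge3$ is fixed, $n=\min_\ell n_\ell$ and $N=\max_\ell n_\ell$. The letter $C$ denotes constants that depend only on $d$. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm and $\boxtimes$ for the Kronecker product. All projectors are orthogonal. An empty determinant equals $1$.

### 2.2 Tensors and Covers

The unfolding of $T$ along mode $\ell$ is $T^{(\ell)}$, and $T[w]$ is the contraction of $T$ with a vector $w$ along the mode to which $w$ belongs. For a tuple of matrices $S=(S_1,\dots,S_d)$, the tensor $S\cdot T$ is obtained by applying $S_\ell$ along each mode $\ell$.

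Given subspaces $U_\ell\subset\mathbb R^{n_\ell}$, set $V_\ell=U_\ell^\perp$, and let $P_\ell$ and $\Pi_\ell$ be the projectors onto $U_\ell$ and $V_\ell$. We call $(U_\ell)$ a *cover* of $T$ if $\Pi\cdot T=0$. Its *size* is $\sum_\ell\dim U_\ell$. Every slice decomposition gives a cover. Conversely, a cover gives a decomposition through

$$
T=\sum_{\ell=1}^d(\Pi_1,\dots,\Pi_{\ell-1},P_\ell,I,\dots,I)\cdot T.\tag{1}
$$

A term of the form $u_{1,i}\otimes u_{2,j}\otimes A$ can be assigned to either mode. Given the vectors, such exchanges are the only ambiguity in the slices (Karam, 2023, Proposition 3.2). Recovering the decomposition therefore means recovering the cover.

The *reduced slices* are the tensors

$$
B_\ell=(\Pi_1,\dots,\Pi_{\ell-1},I,\Pi_{\ell+1},\dots,\Pi_d)\cdot T\ \in\ U_\ell\otimes\bigotimes_{m\ne\ell}V_m .
$$

We set $B=(B_1,\dots,B_d)$ and $\|B\|^2=\sum_\ell\|B_\ell\|^2\le\|T\|^2$. Given maps $a_\ell$ on $U_\ell$ and $c_\ell$ on $V_\ell$, the tuple $(a,c)\cdot B$ is obtained by applying $a_\ell$ and $(c_m)_{m\neq\ell}$ to each $B_\ell$.

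### 2.3 Algebraic and Probabilistic Tools

**Lemma 1 (Kempf & Ness, 1979; Mumford et al., 1994).** *Let $H$ be an algebraic group of linear maps of a Hermitian space, closed under adjoints, and let $w\neq0$. If $h\mapsto\|hw\|^2$ has zero derivative at the identity, then the orbit $Hw$ is closed. Hence some $H$-invariant polynomial vanishes at $0$ and not at $w$.*

**Lemma 2 (Weyl, 1939).** *Let $j\ge1$. A nonzero linear form on $(\mathbb C^k)^{\otimes p}$ that is multiplied by $(\det g)^j$ under each $g\in GL_k$ exists only if $p=jk$. Every such form is a linear combination of forms obtained by splitting the factors into $j$ groups of $k$ and applying the determinant to each group.*

**Lemma 3 (Horn, 1954).** *If numbers $t_j\in[0,1]$ sum to an integer $k$, there are vectors $h_j\in\mathbb R^k$ with $\|h_j\|^2=t_j$ and $\sum_jh_jh_j^\top=I_k$.*

**Lemma 4 (Carbery & Wright, 2001, Theorem 8 with $q=1$).** *There is an absolute constant $C_0$ such that, for every nonzero polynomial $f$ of degree at most $D$, every nondegenerate Gaussian vector $X$ and every $t>0$,*
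$$\mathbb P\big(|f(X)|^{1/D}\le t\,\mathbb E|f(X)|^{1/D}\big)\le C_0t.$$

**Lemma 5 (Davidson & Szarek, 2001; Bai & Yin, 1988; Laurent & Massart, 2000).** *Let $X$ be a standard Gaussian $p\times q$ matrix, with $p\le q$.*

1. *With probability at least $1-2e^{-t^2/2}$, its singular values are within $\sqrt p+t$ of $\sqrt q$.*
2. *If $p\to\infty$ and $p/q\to0$, the spectral distribution of $(XX^\top-qI)/\sqrt{pq}$ converges to the semicircle law on $[-2,2]$.*
3. *If the $g_i$ are independent standard Gaussians, $\lambda_i\in[0,1]$ and $\sum_i\lambda_i\le v$, then $|\sum_i\lambda_i(g_i^2-1)|\le2\sqrt{vx}+2x$ with probability at least $1-2e^{-x}$.*

## 3 Main Results

We observe a tensor $Y$ with $\|Y-T\|\le\varepsilon$. Our algorithms use the weighted Gram matrices of its unfoldings,

$$
G_\ell(Q)=Y^{(\ell)}\Big(\mathop{\boxtimes}_{m\ne\ell}Q_m\Big)Y^{(\ell)\top}.
$$

### 3.1 Generic Decompositions Below the Maximal Rank

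Suppose that $\|Y\|\le1$ and $0<\varepsilon\le1/2$. For positive definite matrices $Q_1,\dots,Q_d$, define

$$
\Phi(Q)=\varepsilon^{-2}\langle Y,Q\cdot Y\rangle+\sum_{\ell=1}^d\big(\operatorname{tr}Q_\ell-n_\ell-\log\det Q_\ell\big)\ \ge0 .
$$

The minimizer of $\Phi$ in the single variable $Q_\ell$ is a rescaled resolvent:

$$
Q_\ell\leftarrow\big(I+\varepsilon^{-2}G_\ell(Q)\big)^{-1}.\tag{2}
$$

This update damps the spikes of one unfolding, and so removes the noise they create in the others.

**Algorithm 1.** Set $L=\log(1+\varepsilon^{-2})$ and $\delta=1/(4d^2NL^2)$.

1. Start from $Q_\ell=I$ for all $\ell$, and apply (2) to the first mode.
2. While (2) decreases $\Phi$ by more than $\delta$ for some mode, apply it to such a mode.
3. Return the projectors $\hat P_\ell$ onto the eigenvectors of $G_\ell(Q)$ with eigenvalue above $\varepsilon$.

The ranks are not an input. Without noise, $\varepsilon$ is simply an accuracy parameter.

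**Theorem 1 (Generic Recovery).** *Fix any dimensions and any ranks with $1\le r<n$. There is a nonzero polynomial in the entries of the factors $u_{\ell,i},A_{\ell,i}$ such that the following holds whenever it does not vanish.*

1. *$T$ has slice rank $r$, and $(U_\ell)$ is its only cover of size at most $r$.*
2. *If $T$ has integer entries of at most $b$ bits and the $u_{\ell,i}$ are rational, then Algorithm 1 followed by rounding computes $P_1,\dots,P_d$ exactly from $T$, in a number of bit operations polynomial in $N$ and $b$.*

*Proof.* See Appendix B. ∎

The range $r<n$ cannot be enlarged. Every tensor has a trivial cover of size $n$, namely the whole space in a smallest mode.

### 3.2 Robustness to Noise

The conditioning of a decomposition is measured by two properties of its reduced slices.

**Definition.** Let $1\le r<n$, $\tau>0$ and $s\in\mathbb N_{\ge1}$. A cover of size $r$ is *$(\tau,s)$-regular* if the following two conditions hold.

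**(R1)** For all invertible $a_\ell$ and $c_\ell$ with $\|c_\ell\|_{\rm op}\le1$,
$$\|(a,c)\cdot B\|\ \ge\ \tau\prod_\ell|\det a_\ell|^{1/r}\,|\det c_\ell|^{1/n}.$$

**(R2)** For every $\ell$, every unit $u\in U_\ell$, and all projectors $R_m$ of $V_m$ ($m\ne\ell$) whose kernels have total dimension less than $s$,
$$\|(R_m)_{m\ne\ell}\cdot B_\ell[u]\|\ge\tau .$$

The two exponents in (R1) explain the threshold. The log-determinants in $\Phi$ charge the same price for damping any direction. Since $1/n<1/r$, damping directions outside the cover is a strictly less effective way of shrinking the tensor.

**Theorem 2 (Robust Recovery).** *Let $\|T\|\le1/2$, and let $(U_\ell)$ be a $(\tau,s)$-regular cover of $T$. Set*
$$
\theta=\frac{Nn}{(n-r)s},\qquad K=(N/\tau)^{C\theta},
$$
*with $C$ large enough. If $\|Y-T\|\le\varepsilon<1/K$, then Algorithm 1 stops after at most $1+4d^2N^2L^3$ updates and, for every $\ell$,*
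$$
\operatorname{rank}\hat P_\ell=r_\ell,\qquad\|\hat P_\ell-P_\ell\|_{\rm op}\le K\varepsilon .
$$
*Moreover, $(U_\ell)$ is the only cover of $T$ of size at most $r$.*

*Proof.* See Appendix A. ∎

The number of updates is polynomial in $\log(1/\varepsilon)$, so even an exponentially large $K$ is harmless without noise. With noise we want $K$ to be polynomial. A small random perturbation of an arbitrary instance ensures this.

**Theorem 3 (Smoothed Analysis).** *Take any tensor of norm at most $1$ in the slice model, with $1\le r<n$ and with $(u_{\ell,i})_i$ orthonormal for each $\ell$. Let $T$ be obtained by adding independent $\mathcal N(0,\sigma^2)$ variables to all entries of the slices, where $0<\sigma\le1$. For every $\omega\in(0,1)$, with probability at least $1-\omega$, the cover $(U_\ell)$ of $T/(2\|T\|)$ is $(\tau,s)$-regular with*
$$
\tau=(\sigma\omega/N)^C,\qquad s=\lceil(n-r)/10\rceil .
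$$

*Proof.* See Appendix C. ∎

In this case $\theta\le10Nn/(n-r)^2$. If $N/n$ is bounded and $r\le(1-\gamma)n$ for a fixed $\gamma>0$, then $K$ is polynomial in $N$, $1/\sigma$ and $1/\omega$.

### 3.3 Random Decompositions Beyond the Maximal Rank

When $r>n$, the planted decomposition is not a shortest one, so rank minimization cannot find it. It may still be recoverable if the ranks are known.

Let all dimensions equal $n$, and let the $U_\ell$ be arbitrary subspaces of dimension $n-k$. We take $T$ to be a standard Gaussian element of the space of tensors that they cover:

$$
T=X-\Pi\cdot X,\qquad X_{j_1,\dots,j_d}\overset{\text{i.i.d.}}\sim\mathcal N(0,1).\tag{3}
$$

We use alternating least squares, started from the unfoldings.

**Algorithm 2.** Let $\hat\Pi^0_\ell$ project onto the $k$ lowest eigenvectors of $Y^{(\ell)}Y^{(\ell)\top}$. For $t\ge0$, let $\hat\Pi_\ell^{t+1}$ project onto the $k$ lowest eigenvectors of $G_\ell(\hat\Pi^t)$.

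**Theorem 4 (Overcomplete Recovery).** *Let $n\to\infty$ in model (3), and suppose that $\varrho=k^{d-1}/n^{d/2}$ satisfies $\liminf\varrho>1$. Let $\|Y-T\|\le\varepsilon$, where $\varepsilon\to0$. With probability tending to $1$, for all $t\ge0$,*
$$
\max_\ell\|\hat\Pi_\ell^t-\Pi_\ell\|\le\sqrt{2k}\;n^{-t/10}+C'\varepsilon ,
$$
*where $C'$ depends only on $d$ and $\liminf\varrho$. In particular, the iterates converge to the true projectors when $Y=T$.*

*Proof.* See Appendix D. ∎

For $d=3$, the condition is $k\ge(1+\gamma)n^{3/4}$. After centering and scaling, the Gram matrix of an unfolding is a semicircular matrix with a negative spike of rank $k$ and strength $\varrho$. We use the normalization and the outlier location found for a positive rank-one spike by Ben Arous et al. (2023) and, for a single matrix-times-vector term, by Lebeau et al. (2024, Appendix A). Above the threshold, the unfolding has a constant overlap with $V_\ell$. We show that any constant overlap suffices for exact recovery.

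## 4 Performance Gaps with Spectral and Convex Methods

Two standard estimators are the leading singular subspaces of the unfoldings and the latent nuclear norm, which minimizes $\sum_\ell\|T_\ell^{(\ell)}\|_*$ subject to $\sum_\ell T_\ell=T$. Neither has a generic guarantee, even with three terms and no noise.

**Example.** Let $d=3$, $n\geq4$, $U_1=\operatorname{span}(e_1,e_2)$, $U_2=\operatorname{span}(e_2)$, $U_3=\{0\}$, and
$$
T=e_1\otimes e_1\otimes e_1+e_2\otimes e_1\otimes e_2+2\,e_3\otimes e_2\otimes e_3 .
$$
The leading left singular vector of $T^{(1)}$ is $e_3$, which is orthogonal to $U_1$. Next, consider any splitting in which the columns of $T_\ell^{(\ell)}$ lie in $U_\ell$. Projecting the other modes shows that it costs at least $\sum_\ell\|B_\ell^{(\ell)}\|_*=4$. The choice $T_2=T$ costs only $2+\sqrt2$. By continuity, both methods fail on an open set of factors. By Theorem 1, almost every point of this set has a unique shortest cover, and Algorithm 1 finds it.

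The condition of Li et al. (2020, Theorem 2) does not apply to the slice model. It asks that every tensor tangent to one component be smaller, in the operator norms of the other rearrangements, by a factor greater than $3d-2$. For unfoldings, the tangent space of mode $\ell$ contains rank-one tensors, whose unfoldings all have the same operator norm.

## 5 Conclusion and Perspectives

Generic slice decompositions can be recovered in polynomial time whenever $r<n$, and Gaussian ones far beyond. Three questions remain. The exponent in our noise bound grows as $r/n\to1$, and we do not know whether this is necessary. We prove no computational lower bound for $\varrho<1$. Finally, it is open whether generic, rather than random, decompositions with known ranks can be recovered efficiently for $r>n$.

## A Proof of Theorem 2

### A.1 Value Reached by the Algorithm

Let $\mathcal K=\{Q:e^{-L}I\preceq Q_\ell\preceq I\text{ for all }\ell\}$. On $\mathcal K$ we have $0\preceq G_\ell(Q)\preceq I$, so the iterates stay in $\mathcal K$. After the first update, $\Phi=\log\det(I+\varepsilon^{-2}G_1)\le NL$. Since $\Phi\ge0$, at most $NL/\delta=4d^2N^2L^3$ further updates occur.

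**Proposition 1.** *If $Q\in\mathcal K$ and no update decreases $\Phi$ by more than $\delta$, then*
$$
\Phi(Q)\le2r\log(1/\varepsilon)+3.\tag{4}
$$

*Proof.* Set $\Gamma_\ell=Q_\ell^{1/2}(I+\varepsilon^{-2}G_\ell(Q))Q_\ell^{1/2}$. Updating mode $\ell$ decreases $\Phi$ by $\sum_\lambda(\lambda-1-\log\lambda)$, the sum being over the eigenvalues of $\Gamma_\ell$. As $\delta\le1/4$, they all lie in $(0,2]$, where $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$. Hence $\|\Gamma_\ell-I\|\le2\sqrt\delta$.

Let $Q_\ell^*=\Pi_\ell+\varepsilon^2P_\ell$, so that $Q^*\in\mathcal K$. We have $\langle Y,Q^*\cdot Y\rangle\le\|\Pi\cdot Y\|^2+\varepsilon^2\|Y\|^2\le2\varepsilon^2$, and therefore
$$
\Phi(Q^*)\le2r\log(1/\varepsilon)+2.\tag{5}
$$
Set $H_\ell=\log(Q_\ell^{-1/2}Q^*_\ell Q_\ell^{-1/2})$, which has operator norm at most $L$. The function $\varphi(t)=\Phi\big((Q_\ell^{1/2}e^{tH_\ell}Q_\ell^{1/2})_\ell\big)$ is an affine function plus a nonnegative combination of exponentials, so it is convex. Thus
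$$
\Phi(Q)-\Phi(Q^*)\le-\varphi'(0)=-\sum_\ell\operatorname{tr}\big(H_\ell(\Gamma_\ell-I)\big)\le2dL\sqrt{N\delta}=1.\qquad∎
$$

### A.2 Structure of the Points of Small Value

**Proposition 2.** *Under the hypotheses of Theorem 2, let $0\prec Q_\ell\preceq I$ satisfy (4). Then, for every $\ell$ and all unit vectors $u\in U_\ell$ and $v\in V_\ell$,*
$$
\|Q_\ell^{1/2}P_\ell\|_{\rm op}\le K\varepsilon,\qquad u^\top G_\ell(Q)u\ge1/K,\qquad v^\top G_\ell(Q)v\le K\varepsilon^2 .
$$

*Proof.* **Step 1: there is little damping outside the cover.** Take Cholesky factorizations adapted to $U_\ell\oplus V_\ell$:
$$
Q_\ell=S_\ell^\top S_\ell,\qquad S_\ell=\begin{pmatrix}a_\ell&*\\0&c_\ell\end{pmatrix}.
$$
Both $S_\ell$ and $c_\ell$ are contractions. Moreover, $\Pi_\ell S_\ell=c_\ell\Pi_\ell$, and $S_\ell$ restricts to $a_\ell$ on $U_\ell$. Hence the component of $S\cdot T$ in $U_\ell\otimes\bigotimes_{m\neq\ell}V_m$ is exactly the $\ell$-th entry of $(a,c)\cdot B$. These $d$ spaces are orthogonal. With $x=\|S\cdot Y\|/\varepsilon$, we obtain
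$$
\|(a,c)\cdot B\|\le\|S\cdot T\|\le\varepsilon(x+1).\tag{6}
$$

Let $\alpha=-\sum_\ell\log|\det a_\ell|$ and $\beta=-\sum_\ell\log|\det c_\ell|\ge0$. By (R1) and (6),
$$
\alpha\ge r\log\frac{\tau}{\varepsilon(x+1)}-\frac rn\beta .
$$
On the other hand, $\Phi(Q)\ge x^2-dN+2\alpha+2\beta$. When we insert both bounds in (4), the terms in $\log(1/\varepsilon)$ cancel:
$$
x^2+2\Big(1-\frac rn\Big)\beta\le3+dN+2r\log\frac{x+1}\tau .
$$
Applying $\log y\le y-1$ to $y=(x+1)/(2r)$ gives $2r\log(x+1)\le2r\log(2r)+x^2/2$. Also, $\tau\le1/2$ by (R1). It follows that $x^2/2+2(1-r/n)\beta\le CN\log(N/\tau)$, and so
$$
x+1\le(N/\tau)^C,\qquad\beta/s\le C\theta\log(N/\tau).\tag{7}
$$

**Step 2: every direction of the cover is damped.** By the definition of $\beta$, fewer than $s$ of the singular values of $c_1,\dots,c_d$ are strictly below $e^{-\beta/s}$. So $c_m^\top c_m\succeq e^{-2\beta/s}R_m$ for projectors $R_m$ whose kernels have total dimension less than $s$. By (R2), every unit $u\in U_\ell$ satisfies
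$$
\|(c_m)_{m\ne\ell}\cdot B_\ell[u]\|\ge\mu,\qquad\text{where }\mu=\tau e^{-d\beta/s}.\tag{8}
$$
In other words, the mode-$\ell$ unfolding of $(c_m)_{m\neq\ell}\cdot B_\ell$ has $r_\ell$ singular values at least $\mu$. Together with (6), this yields
$$
\|Q_\ell^{1/2}P_\ell\|_{\rm op}=\|S_\ell P_\ell\|_{\rm op}=\|a_\ell\|_{\rm op}\le\varepsilon(x+1)/\mu .\tag{9}
$$

**Step 3: the Gram matrices have a gap.** For a unit vector $w\in\mathbb R^{n_\ell}$,
$$
(w^\top G_\ell(Q)w)^{1/2}=\|(S_m)_{m\ne\ell}\cdot Y[w]\|,
$$
and replacing $Y$ by $T$ changes the right-hand side by at most $\varepsilon$.

If $w=u\in U_\ell$, the component of $(S_m)_{m\neq\ell}\cdot T[u]$ in $\bigotimes_{m\ne\ell}V_m$ is the tensor in (8). So $(u^\top G_\ell u)^{1/2}\ge\mu-\varepsilon$.

If $w=v\in V_\ell$, then $(U_m)_{m\ne\ell}$ covers $T[v]$. By (1), $T[v]$ is a sum of $d-1$ tensors of norm at most $1$, each fixed by some $P_m$. So (9) gives $(v^\top G_\ell v)^{1/2}\le\varepsilon+d\varepsilon(x+1)/\mu$.

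Finally, (R2) forces $s\le N$, hence $\theta\ge1$. By (7), both $1/\mu$ and $x+1$ are at most $(N/\tau)^{C\theta}$. The three claims follow when the constant in $K$ is large enough. ∎

### A.3 Recovery and Uniqueness

Proposition 2 applies to the final iterate. By the Courant–Fischer theorem, $G_\ell(Q)$ has $r_\ell$ eigenvalues at least $1/K>\varepsilon$, and its other eigenvalues are at most $K\varepsilon^2<\varepsilon$. Hence $\hat P_\ell$ has rank $r_\ell$ and $\hat P_\ell\preceq KG_\ell(Q)$. This gives $\|\hat P_\ell v\|\le K\varepsilon$ for every unit $v\in V_\ell$. Since the ranks agree, $\|\hat P_\ell-P_\ell\|_{\rm op}=\|\hat P_\ell\Pi_\ell\|_{\rm op}\le K\varepsilon$.

Now let $(U'_\ell)$ be any cover of size at most $r$, and take $Y=T$. As in (5), the matrices $Q_\ell=\Pi'_\ell+\varepsilon^2P'_\ell$ satisfy (4). Proposition 2 gives $\|\Pi_\ell'P_\ell\|_{\rm op}\le K\varepsilon$ for every small $\varepsilon$. Thus $U_\ell\subset U_\ell'$ for all $\ell$, and comparing sizes gives equality. ∎

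## B Proof of Theorem 1

### B.1 A Determinantal Certificate

Fix orthonormal bases of the spaces $U_\ell$ and $V_\ell$. For an integer $M\ge1$, consider the tensor product of $nMr_\ell$ copies of each $B_\ell$ and of auxiliary vectors $y=(y_1,\dots,y_p)$, each lying in a prescribed $V_m$. Suppose that, for each $\ell$, the $U_\ell$-factors are split into $nM$ groups of size $r_\ell$, and the $V_\ell$-factors into $rM$ groups of size $\dim V_\ell$. Applying the determinant to every group gives a polynomial $\Psi(B;y)$, which we call a *determinant contraction*.

It has integer coefficients, is multilinear in $y$, and is homogeneous of degree $D=nrM$ in $B$. It satisfies
$$
\Psi\big((a,c)\cdot B;cy\big)=\Psi(B;y)\prod_\ell(\det a_\ell)^{nM}(\det c_\ell)^{rM}.\tag{10}
$$
Suppose that all $\|y_j\|\le1$. Expanding each copy of $B_\ell$ in the product basis, and bounding each determinant by Hadamard's inequality, gives
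$$
|\Psi(B;y)|\le\big(N^{d/2}\|B\|\big)^D.\tag{11}
$$
When the $c_\ell$ are contractions, (11) also applies to the left-hand side of (10). Taking $D$-th roots, we find that
$$
\text{(R1) holds with }\ \tau=N^{-d/2}\,|\Psi(B;y)|^{1/D}.\tag{12}
$$

**Proposition 3.** *If $1\le r<n$, some determinant contraction is not identically zero.*

*Proof.* Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_d,J$ of sizes $r_1,\dots,r_d,n-r$. Identify $V_m$ with the span of the $e_j$ with $j\le n_m$ and $j\notin I_m$. By Lemma 3, there are vectors $h_{\ell,j}\in U_\ell$, indexed by $j\in I_\ell\cup J$, such that
$$
\sum_jh_{\ell,j}h_{\ell,j}^\top=I_{U_\ell},\qquad\|h_{\ell,j}\|^2=\begin{cases}r/n&\text{if }j\in I_\ell,\\ r_\ell/n&\text{if }j\in J.\end{cases}
$$
Indeed, these squared norms sum to $r_\ell$. Set $B_\ell=\sum_jh_{\ell,j}\otimes_\ell e_j^{\otimes(d-1)}$. Then $B_\ell^{(\ell)}B_\ell^{(\ell)\top}=I_{U_\ell}$. Because $d\ge3$, we also have
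$$
\sum_{\ell\ne m}B_\ell^{(m)}B_\ell^{(m)\top}=\sum_{\ell\ne m}\sum_j\|h_{\ell,j}\|^2e_je_j^\top\preceq\frac rnI_{V_m}.
$$
Choose a square matrix $Z_m$ on $V_m$ such that adding $Z_mZ_m^\top$ to the left-hand side gives equality. Let $w$ be the tuple formed by the $B_\ell$ and the columns of the $Z_m$.

The complex group $\mathcal G=\prod_\ell GL(U_\ell)\times GL(V_\ell)$ acts on such tuples. Let $\chi(a,c)=\prod_\ell(\det a_\ell)^n(\det c_\ell)^r$ and $H=\ker\chi$. At the identity, the derivative of $\|gw\|^2$ in the direction $(\dot a,\dot c)$ is
$$
2\operatorname{Re}\sum_\ell\Big(\operatorname{tr}\dot a_\ell+\frac rn\operatorname{tr}\dot c_\ell\Big),
$$
which vanishes along $H$. By Lemma 1, some $H$-invariant polynomial $F$ has $F(0)=0$ and $F(w)\ne0$.

The torus $\mathcal G/H\simeq\mathbb C^*$ acts on the $H$-invariants. So does the torus that rescales the entries of the tuple separately, and the two actions commute. Passing to a weight component, we may assume that $F$ is homogeneous in each entry, has positive degree, and satisfies $F\circ g=\chi(g)^MF$ for an integer $M$. Taking all $a_\ell$ and $c_\ell$ equal to $2I$ shows that $M\ge1$.

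By polarization, $F$ is a linear form with the same transformation law, evaluated on a tensor product of copies of the $B_\ell$ and of the columns of the $Z_m$. Lemma 2, applied to each factor of $\mathcal G$, writes this form as a linear combination of determinant contractions. One of them is nonzero at $w$. ∎

Fix such a contraction $\Psi$. By multilinearity, there are basis vectors $y^0$ for which $f(B)=\Psi(B;y^0)$ is not identically zero. The polynomial $f$ is homogeneous of degree $D$ and has integer coefficients. We never need a bound on $D$.

### B.2 Generic Decompositions Are Regular

Let $E_\ell$ be the identity matrix of size $n_\ell$ with the columns indexed by $I_\ell$ replaced by the $u_{\ell,i}$. If all $E_\ell$ are invertible, then $(u_{\ell,i})_i$ and $(\Pi_\ell e_j)_{j\notin I_\ell}$ are bases of $U_\ell$ and $V_\ell$. In these bases, the coordinates of $B$ are subarrays of $(E_1^{-1},\dots,E_d^{-1})\cdot T$.

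Evaluating $f$ on these subarrays gives a rational function of the factors. It is not identically zero, because the subarrays are arbitrary when all $E_\ell=I$. The polynomial of Theorem 1 is its numerator multiplied by $\prod_\ell\det E_\ell$.

Suppose that this polynomial does not vanish. By (10), $\Psi(B;y)\neq0$ for some $y$ in orthonormal coordinates as well. Rescale $T$ so that $\|T\|\le1/2$. By (12), (R1) holds with some $\tau_1>0$.

To obtain (R2), fix a unit $u\in U_\ell$ and set $t=(2/\tau_1)^r$. Apply (R1) with $a_\ell=I+(t-1)uu^\top$ and all other maps equal to the identity. This gives $1+t^2\|B_\ell[u]\|^2\ge4$, hence $\|B_\ell[u]\|\ge1/t$. Therefore
$$
\text{the cover is }\big((\tau_1/2)^r,1\big)\text{-regular}.\tag{13}
$$
The first claim of Theorem 1 now follows from Theorem 2.

### B.3 Exact Computation

Let $T$ be an integer tensor, and let the $U_\ell$ be rational. Choose a basis of $\mathbb Z^{n_\ell}$ whose first $r_\ell$ vectors form a basis of the lattice $U_\ell\cap\mathbb Z^{n_\ell}$. Let $\eta_\ell$ be the covolume of this lattice. Then $\eta_\ell^2$ is a positive integer, and $\eta_\ell^2P_\ell$ is an integer matrix by Cramer's rule. The projections of the remaining basis vectors form a basis of $\Pi_\ell\mathbb Z^{n_\ell}$, which has covolume $1/\eta_\ell$.

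In these bases, $B$ and the vectors $\Pi_\ell e_j$ have integer coordinates. By multilinearity, we can choose the $y_j$ among the $\Pi_\ell e_j$ so that $\Psi(B;y)\ne0$. Its value in the lattice coordinates is then a nonzero integer. Returning to orthonormal coordinates with (10), and using (11), we get
$$
1\le\prod_\ell\eta_\ell^{(n-r)/(nr)}\le|\Psi(B;y)|^{1/D}\le N^{d/2}\|T\|.
$$
This has two consequences. First, every $\eta_\ell$ is at most $\eta=(N^{d/2}\|T\|)^{N^2}$. Second, (R1) holds for $T$ with $\tau=N^{-d/2}$.

Divide $T$ by a power of two so that its norm lies in $[1/4,1/2]$. By (13), $\log K$ is bounded by a polynomial in $N$ and $b$ that does not involve the ranks. We can thus choose $\varepsilon=2^{-\operatorname{poly}(N,b)}$ with $4K\varepsilon<\eta^{-4}$.

By the eigenvalue bounds of Section A.3, the rational matrix $G_\ell(G_\ell+\varepsilon I)^{-1}$ is within $K\varepsilon$ of $\hat P_\ell$ in operator norm, hence within $2K\varepsilon$ of $P_\ell$. The entries of $P_\ell$ have denominators at most $\eta^2$, so continued fractions recover them exactly.

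It remains to keep the iterates short. On $\mathcal K$, the function $\Phi$ is Lipschitz with constant $(N/\varepsilon)^C$. After each update, move $Q_\ell$ slightly towards $I/2$ and round it symmetrically to $C\log(N/\varepsilon)$ bits, so that it stays in $\mathcal K$ and $\Phi$ changes by at most $\delta/4$. Evaluate each candidate decrease within $\delta/4$, and accept it if the computed value exceeds $3\delta/4$. Every accepted step then decreases $\Phi$ by at least $\delta/4$, and the final iterate satisfies the hypothesis of Proposition 1. The total cost is polynomial in $N$ and $b$. ∎

## C Proof of Theorem 3

In orthonormal coordinates, $B$ is a fixed vector plus $\sigma$ times a standard Gaussian vector. By Markov's inequality, $\|T\|\le\Lambda:=CN^{d/2}/\omega$ with probability at least $1-\omega/3$. It is therefore enough to prove (R1) and (R2) for the unnormalized tensor, each with an additional failure probability of $\omega/3$.

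### C.1 Condition (R1)

Let $g$ be a standard Gaussian variable. For every $z\in\mathbb C$, the variable $|\sigma g-z|$ stochastically dominates $\sigma|g|$. Since $\mathbb E\log|g|>-\log2$, we have $\mathbb E\log|\sigma g-z|\ge\log(\sigma/2)$.

Consider the polynomial $f$ of Section B.1. Factor it in its first variable and integrate that variable. Then repeat with the leading coefficient, one variable at a time. This ends at the nonzero integer coefficient of a monomial of degree $D$. Hence $\mathbb E\log|f(B)|\ge D\log(\sigma/2)$.

Jensen's inequality gives $\mathbb E|f(B)|^{1/D}\ge\sigma/2$. By Lemma 4, $|f(B)|^{1/D}\ge\sigma\omega/(6C_0)$ with probability at least $1-\omega/3$. We conclude with (12).

### C.2 Condition (R2)

Fix $\ell$ with $r_\ell\ge1$, and set $k=r_\ell+n-r$. For each $m\ne\ell$ we have $\dim V_m\ge k$, so we can fix a $k$-dimensional subspace of $V_m$. Intersecting the range of $R_m$ with this subspace can only decrease the norm in (R2). The intersection has codimension at most $\dim\ker R_m$ in the subspace. We may thus assume that $\dim V_m=k$.

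Fix the dimensions $s_m$ of the kernels. They satisfy $\sum_ms_m\le s-1\le k/10$. For fixed $(u,R)$, the tensor $R\cdot B_\ell[u]$ has $\prod_m(k-s_m)\ge0.9k^2$ independent Gaussian coordinates of variance $\sigma^2$. For $t\le\sigma/2$, therefore,
$$
\mathbb P\big(\|R\cdot B_\ell[u]\|\le2t\big)\le(2t/\sigma)^{0.9k^2}.
$$

Describe $(u,R)$ by $u$ and by orthonormal bases of the kernels. This is a point of norm at most $\sqrt N$ in a space of dimension at most
$$
r_\ell+k^2/10\le k-1+k^2/10\le0.35k^2 .
$$
On the event $\|T\|\le\Lambda$, the norm in (R2) is a $C\Lambda$-Lipschitz function of this point. Take a net of mesh $t/(C\Lambda)$, and a union bound over the net, over $\ell$ and over $(s_m)$. On this event, (R2) fails at level $t$ with probability at most
$$
dN^d\Big[\big(C\Lambda\sqrt N/t\big)^{0.35}(2t/\sigma)^{0.9}\Big]^{k^2}.
$$
This is at most $\omega/3$ for $t=(\sigma\omega/N)^C$. ∎

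## D Proof of Theorem 4

All estimates in this appendix hold with probability tending to $1$. In particular, $\|T\|^2\le2n^d$. Replacing $T$ by $Y$ thus changes any Gram matrix weighted by projectors by at most $Cn^{d/2}\varepsilon$ in Frobenius norm.

### D.1 Initial Overlap

**Proposition 4.** *There is $\zeta\in(0,1/2]$, depending only on $\liminf\varrho$, such that $\operatorname{tr}(\hat\Pi^0_\ell\Pi_\ell)\ge\zeta k$ for all $\ell$.*

*Proof.* Define
$$
\tilde G=\frac{Y^{(\ell)}Y^{(\ell)\top}-n^{d-1}I}{n^{d/2}},\qquad W=\frac{X^{(\ell)}X^{(\ell)\top}-n^{d-1}I}{n^{d/2}} .
$$
Let $X_0$ be the $n\times k^{d-1}$ Gaussian matrix obtained by restricting $X^{(\ell)}$ to $\bigotimes_{m\ne\ell}V_m$. Then
$$
T^{(\ell)}T^{(\ell)\top}=X^{(\ell)}X^{(\ell)\top}-X_0X_0^\top+P_\ell X_0X_0^\top P_\ell .
$$
By Lemma 5, $\|X_0X_0^\top-k^{d-1}I\|_{\rm op}\le C\sqrt{nk^{d-1}}$ and $\|W\|_{\rm op}\le2+o(1)$. Hence
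$$
\|\tilde G-W+\varrho\,\Pi_\ell\|_{\rm op}\le C(k/n)^{(d-1)/2}+C\varepsilon .\tag{14}
$$
By passing to subsequences, we may assume that $\varrho$ has a limit in $(1,\infty]$. Let $v$ be any unit vector in the range of $\hat\Pi^0_\ell$.

Suppose first that $\varrho\to\infty$. By (14), the $k$ lowest eigenvalues of $\tilde G$ are at most $-\varrho+C$, while $v^\top\tilde Gv\ge-\varrho\|\Pi_\ell v\|^2-C$. Thus $\|\Pi_\ell v\|^2\ge1-o(1)$.

Suppose now that the limit is finite. Then $k=o(n)$, and the right-hand side of (14) is $o(1)$. Set $z=-\varrho-1/\varrho$ and $\mathcal R=(W-zI)^{-1}$. The eigenvalues of $\mathcal R$ are bounded above and below by positive constants. By the semicircle law, $n^{-1}\operatorname{tr}\mathcal R=1/\varrho+o(1)$.

The law of $W$ is orthogonally invariant. Given its spectrum, concentration on the sphere shows that a fixed unit vector $w$ has $|w^\top\mathcal Rw-n^{-1}\operatorname{tr}\mathcal R|>t$ with probability at most $2e^{-cnt^2}$, for some $c>0$. A $1/4$-net of the unit sphere of $V_\ell$ has at most $9^k=e^{o(n)}$ points. Therefore $\|\Pi_\ell\mathcal R\Pi_\ell-\Pi_\ell/\varrho\|_{\rm op}=o(1)$ and, in operator norm,
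$$
(\tilde G-zI)\mathcal R\Pi_\ell=\Pi_\ell-\varrho\,\Pi_\ell\mathcal R\Pi_\ell+o(1)=o(1).
$$
The space $\mathcal RV_\ell$ has dimension $k$, so the $k$ lowest eigenvalues of $\tilde G$ are at most $z+o(1)$. It follows that
$$
z+o(1)\ge v^\top\tilde Gv\ge-2-\varrho\|\Pi_\ell v\|^2-o(1),
$$
that is, $\|\Pi_\ell v\|^2\ge(1-1/\varrho)^2-o(1)$.

In both cases the bound is uniform in $v$. Summing over an orthonormal basis of the range of $\hat\Pi^0_\ell$ proves the claim. ∎

### D.2 A Uniform Bound

For symmetric matrices $A=(A_1,\dots,A_d)$, define the multilinear form
$$
\Xi(A)=\langle T,A\cdot T\rangle-\prod_\ell\operatorname{tr}A_\ell+\prod_\ell\operatorname{tr}(\Pi_\ell A_\ell).
$$
It has mean zero by (3). The reduction to projectors in the next proof follows Briët & Vidick (2013).

**Proposition 5.** *Simultaneously for all symmetric $A_1,\dots,A_d$,*
$$
|\Xi(A)|\le\nu\prod_\ell\|A_\ell\|,\qquad\text{where }\nu=Cn(\log n)^{1+d/2}.
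$$

*Proof.* A positive semidefinite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=0$ equals $\sum_j(\lambda_j-\lambda_{j+1})R^{(j)}$, where $R^{(j)}$ is a projector of rank $j$. Moreover,
$$
\sum_j(\lambda_j-\lambda_{j+1})\sqrt j\le\sum_j\frac{\lambda_j}{\sqrt j}\le\|\lambda\|\sqrt{1+\log n}.
$$
Split each $A_\ell$ into its positive and negative parts. It then suffices to prove that $|\Xi(R)|\le Cn\sqrt p\log n$ for all tuples $R$ of nonzero projectors, where $p$ is the product of their ranks.

The projectors of rank $j$ have an $n^{-2d}$-net in operator norm with at most $e^{Cnj\log n}$ points. Moving to the nets changes $\|R\cdot T\|^2$ and its mean by at most $1$. There are only $n^d$ tuples of ranks. Fix one, and let $j$ be its largest entry. For fixed $R$, the variable $\|R\cdot T\|^2$ has the form required by Lemma 5(3), with $v=p$.

If $j\le\sqrt p$, take $x=Cnj\log n$. A union bound gives $|\Xi(R)|\le2\sqrt{px}+2x+2\le Cn\sqrt p\log n$.

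If $j>\sqrt p$, the other ranks have product $q=p/j<\sqrt p$. Replacing the projector of rank $j$ by the identity can only increase $\|R\cdot T\|^2$. Nets are then needed only for the other modes, whose ranks are at most $q$. Lemma 5(3) with $v=nq$ and $x=Cnq\log n$ gives $\|R\cdot T\|^2\le Cnq\log n$. The mean is at most $p\le nq$, so the same bound on $|\Xi(R)|$ follows. ∎

### D.3 Contraction

Let $\Pi'$ be any tuple of projectors of rank $k$ such that $t_m:=\operatorname{tr}(\Pi_m'\Pi_m)\ge\zeta k$ for all $m$. Set $e=\max_m\|\Pi'_m-\Pi_m\|$.

Evaluate $\Xi$ with an arbitrary symmetric matrix in mode $\ell$, first with $\Pi'$ and then with $\Pi$ in the other modes. Subtracting the two identities gives
$$
G_\ell(\Pi')=H+\Delta,\qquad H=B_\ell^{(\ell)}B_\ell^{(\ell)\top}+\Big(k^{d-1}-\prod_{m\ne\ell}t_m\Big)\Pi_\ell ,
$$
where $\Delta$ collects the difference of the two values of $\Xi$ and the effect of the noise. Changing one mode at a time and using Proposition 5, we get
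$$
\|\Delta\|\le d\,\nu\,k^{(d-2)/2}e+Cn^{d/2}\varepsilon .
$$

The matrix $B_\ell^{(\ell)}B_\ell^{(\ell)\top}$ vanishes on $V_\ell$. On $U_\ell$, it is a Wishart matrix with $k^{d-1}\ge n^{3/2}$ degrees of freedom, so Lemma 5 bounds it below by $(1-o(1))k^{d-1}$. Thus $V_\ell$ is exactly the lowest eigenspace of $H$, with a gap $g\ge\zeta^{d-1}k^{d-1}/2$.

The updated projector $\Pi''_\ell$ minimizes $\operatorname{tr}(R(H+\Delta))$ over projectors $R$ of rank $k$. Hence
$$
\frac g2\|\Pi_\ell''-\Pi_\ell\|^2\le\operatorname{tr}\big((\Pi_\ell''-\Pi_\ell)H\big)\le\|\Pi_\ell''-\Pi_\ell\|\,\|\Delta\| .
$$
For large $n$ we have $\varrho>1$, so $k^{d/2}\ge n^{d^2/(4d-4)}\ge n^{9/8}$. Therefore
$$
\|\Pi''_\ell-\Pi_\ell\|\le C\zeta^{1-d}\big(\nu k^{-d/2}e+\varepsilon\big)\le n^{-1/10}e+C'\varepsilon/2 .
$$

Since $e\le\sqrt{2k}$, the right-hand side is at most $\sqrt k$ for large $n$. So $\operatorname{tr}(\Pi_\ell''\Pi_\ell)\ge k/2\ge\zeta k$, and the hypothesis on the overlaps is preserved. All these bounds hold simultaneously for every $\Pi'$, so they apply to the iterates of Algorithm 2. Proposition 4 starts the induction, and summing the geometric series proves the theorem. ∎
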